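# A Helly-Type Criterion for Cycles in the Inconsistent Split Common Fixed Point Problem of Demicontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the cyclic algorithm of Tang, Peng and Liu has a periodic orbit, although the split common fixed point problem has no solution. For continuous demicontractive mappings in $\mathbb R^d$ and constant admissible step sizes, it suffices that every $d$ of the constraint sets meet. This is one set fewer than Helly's theorem requires for a solution. If no constraint set contains a line, the condition is exact: when it fails, there are continuous directed mappings with the same fixed point sets for which every orbit tends to infinity. For bounded fixed point sets and a linear operator of any rank, we also find the exact condition for periodic orbits at sufficiently small step sizes.

**Keywords:** split common fixed point problem, demicontractive mappings, inconsistent constraints, Helly's theorem.

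## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator and $\lambda=\|A\|^2$. Given mappings $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the split common fixed point problem of Censor and Segal [8] reads

$$\text{find } x\in\bigcap_{i=1}^p \operatorname{Fix}(U_i)\ \text{ with }\ Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j). \tag{1.1}$$

We call $\operatorname{Fix}(U_i)$ and $A^{-1}(\operatorname{Fix}(T_j))$ the *constraint sets* and denote their intersection by $\Omega$.

Let the $U_i$ be $\beta$-demicontractive and the $T_j$ be $\mu$-demicontractive, where $\beta,\mu\in(0,1)$. Moudafi [14] treated the case $p=r=1$. Tang, Peng and Liu [16] extended his method to finite families. We consider their algorithm with constant step sizes

$$0<\alpha<1-\beta,\qquad 0<\gamma<(1-\mu)/\lambda. \tag{1.2}$$

**Algorithm 1.** [16] Starting from $x_0\in H_1$, put

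$$u_n=x_n+\gamma A^*(T_{j(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha)u_n+\alpha U_{i(n)}u_n,$$

where $i(n)=(n\bmod p)+1$ and $j(n)=(n\bmod r)+1$.

**Theorem 1.** [16] *Suppose that the mappings are continuous, that all $I-U_i$ and $I-T_j$ are demiclosed at $0$, and that $\Omega\ne\emptyset$. Then every orbit of Algorithm 1 converges weakly to a point of $\Omega$.*

Wang and Cui [17] showed that continuity is superfluous here. We keep continuity and drop the assumption $\Omega\neq\emptyset$ instead. Let $N=\operatorname{lcm}(p,r)$, and call an orbit with $x_N=x_0$ a *cycle*. Our question is:

*Which configurations of constraint sets force Algorithm 1 to have a cycle?*

For projections, cycles are the classical substitute for solutions; see [2, 9]. Gubin, Polyak and Raik [11] proved that they exist when one set is bounded. For affine subspaces and half-spaces of $\mathbb R^d$, existence follows from the boundedness theorems of Aharoni, Duchet and Wajnryb [1] and Meshulam [13], and from their recent extensions by Bauschke and Tung [6] and Reem and Censor [15]. Cycles with small steps are studied in [3]. The hypothesis closest to ours appears in the work of Bárány, Goodman and Pollack [4]. They proved boundedness for projections onto pairwise intersecting lines in the plane whose intersection points form a bounded set.

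These results concern nonexpansive mappings. Cegielski's theory of compositions of demicontractive mappings [7] assumes a common fixed point. We know of no earlier criterion for cycles of such mappings without one.

Our main result is that, when $\dim H_1=d<\infty$, a cycle exists as soon as every $d$ constraint sets meet (Theorem 2). The sets need not be bounded or polyhedral, and the statement appears to be new even for projections. If no constraint set contains a line, no weaker condition on the sets will do (Theorem 6(a)). In particular, boundedness of the sets, which suffices for projections, does not suffice for demicontractive mappings.

If $A$ is not injective, some constraint sets contain lines and the rank of $A$ enters. For bounded fixed point sets and sufficiently small steps, the exact condition involves only those subfamilies of at most $d$ sets in which at most $\operatorname{rank}A$ come from the $T_j$ (Theorem 6(b)).

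## 2 Preliminaries

A mapping $R$ with a fixed point is *$k$-demicontractive* if $\|Ry-q\|^2\le\|y-q\|^2+k\|y-Ry\|^2$ for all $y$ and all $q\in\operatorname{Fix}(R)$. Equivalently,

$$\langle y-Ry,\,y-q\rangle\ge\tfrac{1-k}{2}\|y-Ry\|^2. \tag{2.1}$$

It is *directed* if this holds with $k=-1$. A directed mapping is $k$-demicontractive for every $k\in(0,1)$. The mapping $I-R$ is *demiclosed at $0$* if $y_n\rightharpoonup y$ and $y_n-Ry_n\to0$ imply $Ry=y$.

We fix $\alpha,\gamma$ as in (1.2). We also fix closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$ such that every $C_i$ and every $A^{-1}(Q_j)$ is nonempty.

**Definition 1.** A *realization* of these sets consists of continuous $\beta$-demicontractive mappings $U_i$ and continuous $\mu$-demicontractive mappings $T_j$, with $\operatorname{Fix}(U_i)=C_i$ and $\operatorname{Fix}(T_j)=Q_j$, such that all $I-U_i$ and $I-T_j$ are demiclosed at $0$.

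The following notation treats the two families together.

(i) For $l=i\le p$, let $(B_l,F_l,R_l,t_l)=(I,C_i,U_i,\alpha)$. For $l=p+j$, let $(B_l,F_l,R_l,t_l)=(A,Q_j,T_j,\gamma)$. The constraint sets are $E_l=B_l^{-1}(F_l)$.

(ii) $P_l$ is the metric projection onto $F_l$, and $\sigma_l(v)=\sup_{q\in F_l}\langle v,q\rangle$. We put $f_l=B_l^*(I-R_l)B_l$.

(iii) For $\varepsilon\in(0,1]$, $S_\varepsilon$ is the map $x_0\mapsto x_N$ of Algorithm 1 with step sizes $(\varepsilon\alpha,\varepsilon\gamma)$. It is a composition of $2N$ *half-steps* $y\mapsto y-\varepsilon t_lf_l(y)$. Its fixed points are the starting points of cycles.

(iv) $\omega_l$ is $t_l$ times the number of half-steps in $S_\varepsilon$ with index $l$. Thus $\omega_l$ equals $\alpha N/p$ or $\gamma N/r$.

(v) $\rho=\min\{(1-\beta)/\alpha,\ (1-\mu)/(\gamma\lambda)\}-1>0$.

The phrase "every $d$ sets meet" means that each subfamily with at most $d$ members has a common point.

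**Definition 2.** Let $V_l$ be the closed span of $\{B_l^*v:\sigma_l(v)<\infty\}$. A set $\Lambda$ of indices is *independent* if one can choose linearly independent vectors $n_l\in V_l$, $l\in\Lambda$.

**Remark 1.** The set $E_l$ is described by the inequalities $\langle B_l^*v,x\rangle\le\sigma_l(v)$. Hence $V_l^\perp$ is the space of directions of lines contained in $E_l$, and $E_l+V_l^\perp=E_l$. If $E_l$ contains no line, then $V_l=H_1$. If $F_l$ is bounded, then $V_l=\overline{\operatorname{ran}B_l^*}$.

Part (ii) of the next lemma is the usual Fejér estimate of [14, 16].

**Lemma 1.** *Consider a realization. Let $y\in H_1$, $c\in E_l$, $\varepsilon\in(0,1]$ and $\Delta=-\varepsilon t_lf_l(y)$. Then:*

(i) *$f_l(y)\in V_l$. Moreover, $f_l(y)=0$ if $y\in E_l$, and $\langle f_l(y),y-c\rangle>0$ otherwise.*

(ii) *$2\langle\Delta,y-c\rangle\le-(1+\rho)\|\Delta\|^2$.*

(iii) *$\|y+\Delta\|^2\le\|y\|^2+\|c\|^2/\rho$. Consequently every orbit satisfies $\|x_n\|=O(\sqrt n)$.*

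*Proof.* Let $w=(I-R_l)B_ly$, and let $k$ be $\beta$ or $\mu$, as appropriate. By (2.1), $\sigma_l(w)\le\langle w,B_ly\rangle<\infty$ and $\langle f_l(y),y-c\rangle\ge\frac{1-k}2\|w\|^2$. This gives (i). Together with $\|\Delta\|\le\varepsilon t_l\|B_l\|\|w\|$, it also gives (ii). Finally, (ii) yields

$$\|y+\Delta\|^2-\|y\|^2\le2\langle\Delta,c\rangle-\rho\|\Delta\|^2\le\|c\|^2/\rho.\qquad\square$$

We use the theorems of Helly and Carathéodory in the following form.

**Lemma 2.** [10] (i) *A finite family of convex sets in $\mathbb R^m$ has a common point if every $m+1$ of its members meet.*

(ii) *A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily of them.*

The next lemma is the finite-dimensional Leray–Schauder principle.

**Lemma 3.** *Let $S:\mathbb R^d\to\mathbb R^d$ be continuous and $b>0$. Suppose that $Sx\ne tx$ whenever $\|x\|=b$ and $t>1$. Then $S$ has a fixed point of norm at most $b$.*

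*Proof.* Let $P$ be the projection onto the closed ball of radius $b$ about $0$. Brouwer's theorem gives $x=PSx$. If $\|Sx\|>b$, then $\|x\|=b$ and $Sx=tx$ with $t>1$. This is excluded, so $Sx=x$. $\square$

## 3 Main Results

When $\Omega=\emptyset$, there is no common reference point for the Fejér inequality. We first show that every point on a large sphere has a reference point of its own, valid for one period. It comes from a line through that point meeting all the sets. Obtaining such a line from Helly's theorem is a classical idea; see Horn [12] and [10].

**Lemma 4.** *Let $\dim H_1=d<\infty$ and $M>0$. Suppose that every $d$ constraint sets have a common point of norm at most $M$, and put $b=2M(1+N/\rho)$. For each $x$ with $\|x\|=b$ there is $z\perp x$ such that, for every realization,*

$$\|S_1x-z\|\le\|x-z\|.$$

*Proof.* Let $K_l=\{c\in E_l:\|c\|\le M\}$. For $\|c\|\le M$, the central projection from $x$ onto the hyperplane $x^\perp$ is

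$$\pi(c)=x+\theta(c)(c-x),\qquad \theta(c)=\frac{b^2}{b^2-\langle c,x\rangle}.$$

Here

$$|\theta(c)-1|\le\frac{M}{b-M}=\frac{\rho}{2N+\rho}=:\eta<1.$$

The denominator of $\theta$ is positive on the ball, so $\pi$ maps segments onto segments. The sets $\pi(K_l)$ are therefore convex. They lie in a space of dimension $d-1$, and every $d$ of them meet. By Lemma 2(i), they have a common point $z$. Thus there are $c_l\in K_l$ and numbers $\theta_l$ with

$$x-z=\theta_l(x-c_l),\qquad|\theta_l-1|\le\eta.$$

It follows that, for every $y$,

$$y-z=\theta_l(y-c_l)+(1-\theta_l)(y-x). \tag{3.1}$$

Let $y_0=x,y_1,\dots,y_{2N}=S_1x$ be the points produced by the half-steps, and let $\Delta_k=y_k-y_{k-1}$. If the $k$-th half-step has index $l$, then (3.1) and Lemma 1(ii) give

$$\begin{aligned}
\|y_k-z\|^2-\|y_{k-1}-z\|^2
&=\|\Delta_k\|^2+2\theta_l\langle\Delta_k,y_{k-1}-c_l\rangle+2(1-\theta_l)\langle\Delta_k,y_{k-1}-x\rangle\\
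&\le\big(\eta(1+\rho)-\rho\big)\|\Delta_k\|^2+2\eta\|\Delta_k\|\sum_{j<k}\|\Delta_j\|.
\end{aligned}$$

We sum over $k$ and use $2\sum_{j<k}\|\Delta_j\|\|\Delta_k\|\le(2N-1)\sum_k\|\Delta_k\|^2$. This yields

$$\|S_1x-z\|^2-\|x-z\|^2\le\big(\eta(2N+\rho)-\rho\big)\sum_k\|\Delta_k\|^2=0.\qquad\square$$

**Theorem 2.** *Let $\dim H_1=d<\infty$, and suppose that every $d$ constraint sets meet. Then Algorithm 1 has a cycle for every realization. With $M$ as in Lemma 4, the cycle can be chosen with $\|x_0\|\le2M(1+N/\rho)$.*

*Proof.* There are finitely many subfamilies, so a suitable $M$ exists. Let $b$, $x$ and $z$ be as in Lemma 4. For $t>1$,

$$\|tx-z\|^2=t^2b^2+\|z\|^2>\|x-z\|^2.$$

Hence $S_1x\ne tx$. Since $S_1$ is continuous, Lemma 3 applies. $\square$

Recall that $R$ is *$k$-strictly pseudocontractive* if $\|Rx-Ry\|^2\le\|x-y\|^2+k\|(I-R)x-(I-R)y\|^2$ for all $x,y$. Projections have this property.

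**Corollary 1.** *Under the hypotheses of Theorem 2, let the $U_i$ and $T_j$ be $\beta$- and $\mu$-strictly pseudocontractive, respectively. Then for every orbit $\{x_n\}$ there is a cycle $\{\bar x_n\}$ with $x_n-\bar x_n\to0$.*

*Proof.* Each $f_l$ is cocoercive with constant $(1-k)/(2\|B_l\|^2)$, where $k$ is $\beta$ or $\mu$. By (1.2), every half-step is averaged nonexpansive. A composition of averaged mappings is averaged, and in $\mathbb R^d$ the iterates of an averaged mapping with a fixed point converge to a fixed point [5]. So $x_{kN}\to\bar x_0\in\operatorname{Fix}(S_1)$ by Theorem 2. Continuity of the half-steps completes the proof. $\square$

If the steps are small, it is enough that the independent subfamilies meet, provided that the sets have no common recession direction. The latter condition holds whenever one set is bounded.

**Theorem 3.** *Let $\dim H_1<\infty$. Suppose that $\bigcap_{l\in\Lambda}E_l\ne\emptyset$ for every independent $\Lambda$, and that the sets $E_l$ have no common nonzero recession direction. Then for every realization there is $\varepsilon_0>0$ such that $S_\varepsilon$ has a fixed point for all $\varepsilon\in(0,\varepsilon_0]$.*

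*Proof.* Choose $M>0$ so that every independent subfamily has a common point of norm at most $M$. Lemma 1(i) and Lemma 2(ii) give the following fact.

$(*)$ If $u$ is a nonnegative combination of the vectors $f_l(x)$, then $\langle u,x-c\rangle\ge0$ for some $c$ with $\|c\|\le M$.

Put $f=\sum_l\omega_lf_l$. We bound the points $x$ for which $f(x)=-sx$ with some $s\ge0$. If $s>0$, then $(*)$ with $u=-x$ gives $\|x\|\le M$.

Suppose that $f(x)=0$. Let $V$ be the span of the $f_l(x)$. Since all $\omega_l$ are positive, every vector of $V$ is a nonnegative combination of the $f_l(x)$. Taking $u=-P_Vx$ in $(*)$, we get $\|P_Vx\|\le M$.

We claim that $V_l\subset V$ whenever $x\notin E_l$. By Lemma 2(ii), we can write

$$-f_l(x)=\sum_{j\in J}s_jf_j(x),$$

where $l\notin J$, $s_j\ge0$ and the $f_j(x)$, $j\in J$, are linearly independent. If $V_l\not\subset V$, then $J\cup\{l\}$ is independent, so the corresponding sets have a common point $c$. Taking inner products with $x-c$ gives a negative number on the left and a nonnegative number on the right. This proves the claim.

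For such an $l$, choose $c\in E_l$ with $\|c\|\le M$. Then $c+V^\perp\subset E_l$, so $\operatorname{dist}(x,E_l)\le\|P_V(x-c)\|\le2M$. Thus every zero of $f$ belongs to

$$Z=\{x:\operatorname{dist}(x,E_l)\le2M\text{ for all }l\}.$$

This set is bounded. Otherwise a limit of unit vectors $z_n/\|z_n\|$, with $z_n\in Z$ and $\|z_n\|\to\infty$, would be a common recession direction.

Hence, for large $b$ and $\|x\|=b$, the vector $f(x)$ does not lie on the ray $\{-sx:s\ge0\}$. By compactness, its distance from that ray has a positive lower bound on the sphere. The $f_l$ are uniformly continuous on bounded sets, so $(x-S_\varepsilon x)/\varepsilon\to f(x)$ uniformly on the sphere as $\varepsilon\to0$. Lemma 3 therefore applies to $S_\varepsilon$ for small $\varepsilon$. $\square$

We turn to the converse. For a set $\Lambda$ of indices, define

$$\operatorname{gap}(\Lambda)=\inf_{x\in H_1}\sum_{l\in\Lambda}\operatorname{dist}(B_lx,F_l).$$

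The next theorem holds in any dimension. By Lemma 1(iii), its order of growth is the largest possible.

**Theorem 4.** *Suppose that $A$ has closed range and that $\operatorname{gap}(\Lambda)>0$ for some independent $\Lambda$. Then there is a realization by Lipschitz directed mappings such that, for every $\varepsilon\in(0,1]$, every orbit with step sizes $(\varepsilon\alpha,\varepsilon\gamma)$ satisfies*

$$\liminf_{n\to\infty}\|x_n\|/\sqrt n>0.$$

*Proof.* We enclose the sets in half-spaces without a common point. Independence leaves a direction orthogonal to all their normals. Tilting one normal then produces a drift in that direction.

*Step 1. Separation.* The convex set $\{(q_l-B_lx)_{l\in\Lambda}:q_l\in F_l,\ x\in H_1\}$ has positive distance from the origin. Strict separation gives vectors $w_l$ with

$$\sum_{l\in\Lambda}B_l^*w_l=0,\qquad\sum_{l\in\Lambda}\sigma_l(w_l)<0. \tag{3.2}$$

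Subsets of an independent set are independent, so we may assume that no proper subset of $\Lambda$ admits such vectors. Put $n_l=B_l^*w_l$ and $L=\operatorname{span}\{n_l:l\in\Lambda\}$.

Every relation $\sum s_ln_l=0$ has constant coefficients. Otherwise $s_l'=s_l-\min s$ and $s_l''=\max s-s_l$ would be nonnegative relations, each with a zero entry, whose sum is a positive constant. One of $(s_l'w_l)$ and $(s_l''w_l)$ would then satisfy (3.2) on a proper subset of $\Lambda$.

Thus $\dim L=|\Lambda|-1$. By independence, there are $l_0\in\Lambda$ and a vector $v$ with

$$\sigma_{l_0}(v)<\infty,\qquad m:=B_{l_0}^*v\notin L.$$

Choose $e\perp L$ with $\langle e,m\rangle=-1$. The space $L+\operatorname{ran}A^*$ is closed. If it does not contain $m$, we choose $e$ orthogonal to all of it, so that $Ae=0$.

*Step 2. The mappings.* Fix $\eta>0$ such that $\zeta:=-\sum_{l\in\Lambda}(\sigma_l(w_l)+\eta)>0$. For $l\in\Lambda$, put

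$$a_l(y)=\min\{1,(\langle w_l,y\rangle-\sigma_l(w_l)-\eta)_+\}.$$

For $l\notin\Lambda$, put $a_l=0$ and $w_l=0$. Let $v_{l_0}=v$, and let $v_l=0$ for $l\neq l_0$. With a small $\kappa\in(0,1)$, define

$$R_ly=y-\kappa(g+g'),\qquad g=a_l(y)\Big(w_l+\frac{\kappa v_l}{1+|\langle v_l,y\rangle|}\Big),\qquad g'=\frac{\kappa^2(y-P_ly)}{(1+\|y\|)^2}. \tag{3.3}$$

These mappings are Lipschitz and fix $F_l$ pointwise. Below, the positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on $\kappa$, $\varepsilon$ or the point considered. We decrease $\kappa$ finitely many times.

Let $q\in F_l$. If $a_l(y)>0$, then $\langle w_l,y-q\rangle\ge\eta$. Also,

$$\langle v_l,y-q\rangle\ge-(1+|\sigma_l(v_l)|)(1+|\langle v_l,y\rangle|).$$

For small $\kappa$ it follows that $\langle g,y-q\rangle\ge\eta a_l(y)/2\ge c\|g\|^2$. The projection inequality gives

$$\langle g',y-q\rangle\ge\frac{\kappa^2\operatorname{dist}(y,F_l)^2}{(1+\|y\|)^2}\ge\|g'\|^2.$$

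Hence $\langle y-R_ly,y-q\rangle\ge\|y-R_ly\|^2$ for small $\kappa$. Taking $q=P_ly$ in the same estimates, we get

$$\|y-R_ly\|\ge\kappa^3(1+\|y\|)^{-2}\operatorname{dist}(y,F_l).$$

So $R_l$ is directed and $\operatorname{Fix}(R_l)=F_l$. Since $\operatorname{dist}(\cdot,F_l)$ is weakly lower semicontinuous, $I-R_l$ is demiclosed at $0$.

*Step 3. Motion along $L$.* For $l\in\Lambda$, let $\xi_l(x)=\langle n_l,x\rangle-\sigma_l(w_l)-\eta$, so that $\sum_l\xi_l=\zeta$. Define

$$G(x)=\sum_{l\in\Lambda}\omega_l\int_0^{\xi_l(x)}\min\{1,\tau_+\}\,d\tau,\qquad \nabla G(x)=\sum_{l\in\Lambda}\omega_la_l(B_lx)n_l.$$

The function $G$ is nonnegative, and its gradient is bounded and Lipschitz. Put $s=\varepsilon\kappa$. Each half-step has length $O(s)$, so $S_\varepsilon x=x-s\nabla G(x)+O(s\kappa)$. Therefore

$$G(S_\varepsilon x)\le G(x)-s\|\nabla G(x)\|^2+Cs\kappa. \tag{3.4}$$

At every $x$ we have $\max_la_l(B_lx)\ge\min\{1,\zeta/|\Lambda|\}$. The only relations among the $n_l$ are constant, so the numbers $\omega_la_l(B_lx)$, $l\in\Lambda$, differ from one another by $O(\|\nabla G(x)\|)$. Hence there is $\delta>0$, independent of $\kappa$, such that

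$$\|\nabla G(x)\|\le\delta\quad\Longrightarrow\quad a_l(B_lx)\ge\delta\ \text{ for all }l\in\Lambda. \tag{3.5}$$

Call $x$ *central* if $\|\nabla G(x)\|\le\delta$. At a central point all $\xi_l$ lie in $(0,\zeta)$, so $G\le G_0$ for a constant $G_0$. At any other point, (3.4) shows that $G$ decreases by at least $s\delta^2/2$, if $\kappa$ is small. Thus every orbit of $S_\varepsilon$ enters the set

$$\Pi=\{x:G(x)\le G_0+1\}$$

and remains there. On $\Pi$ the $\xi_l$ are bounded above and have a fixed sum. They are therefore bounded, and so is $P_Lx$.

*Step 4. Drift along $e$.* Let $h(x)=1+|\langle m,x\rangle|$. For each index $l$, either $B_le=0$ or

$$h(x)\le C(1+\|B_lx\|)\qquad(x\in\Pi).$$

The inequality is clear when $B_l=I$. When $B_l=A$ and $Ae\ne0$, it follows from $m\in L+\operatorname{ran}A^*$ and the boundedness of $P_Lx$.

Consider a period starting at $x\in\Pi$. The terms $w_l$ in (3.3) do not change $\langle e,\cdot\rangle$. The terms $g'$ change it by $O(s\kappa^2/h(x))$. A half-step with index $l_0$ from a point $y$ increases it, through the term $v$, by $s\kappa t_{l_0}a_{l_0}(B_{l_0}y)/h(y)$. Since $\|y-x\|=O(s)$, (3.5) gives

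$$\langle e,S_\varepsilon x-x\rangle\ge\frac{s\kappa}{h(x)}\big(c\,\mathbf 1_{\{x\text{ central}\}}-C\kappa\big). \tag{3.6}$$

Let $K=\lceil4(G_0+1)/(s\delta^2)\rceil$, and consider a block of $K$ consecutive periods starting at $x\in\Pi$. Suppose that $K'$ of them start at noncentral points. Summing (3.4), we obtain for small $\kappa$

$$K's\delta^2\le G_0+1+CKs\kappa\le Ks\delta^2/2.$$

So at least half of the periods start at central points. The product $Ks$ lies between two positive constants. Hence the orbit travels a distance $O(1)$ during the block, and $h$ changes by at most a bounded factor. Summing (3.6) and decreasing $\kappa$ once more, we find

$$\langle e,S_\varepsilon^Kx-x\rangle\ge c\kappa/h(x)\qquad(x\in\Pi).$$

Now fix $\kappa$, $\varepsilon$ and an orbit. By Lemma 1(iii), $h$ is at most a constant multiple of $\sqrt j$ at the start of the $j$-th block. The total increase of $\langle e,\cdot\rangle$ over $j$ blocks is therefore at least a positive multiple of $\sqrt j$. The blocks have fixed duration and bounded diameter, so the assertion follows. $\square$

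Unbounded sets may have an empty intersection and zero gap. This case needs a different construction.

**Theorem 5.** *Let $\dim H_1<\infty$ and let $A$ be injective. Suppose that $\bigcap_{l\in\Lambda}E_l=\emptyset$ and $\operatorname{gap}(\Lambda)=0$ for some $\Lambda$. Then there is a realization by directed mappings such that, for every $\varepsilon\in(0,1]$, every orbit with step sizes $(\varepsilon\alpha,\varepsilon\gamma)$ satisfies $\|x_n\|\to\infty$.*

*Proof.* Put

$$g_l=B_l^*(I-P_l)B_l,\qquad G(x)=\frac12\sum_{l\in\Lambda}\omega_l\operatorname{dist}(B_lx,F_l)^2.$$

The $g_l$ are Lipschitz and $\nabla G=\sum_{l\in\Lambda}\omega_lg_l$. The convex function $G$ does not attain its infimum $0$, so $\nabla G$ never vanishes. For small $\kappa>0$, define

$$\chi(x)=\inf_z\Big\{\frac{\kappa\|\nabla G(z)\|}{(1+\|z\|)^2}+\|x-z\|\Big\}.$$

This function is positive and $1$-Lipschitz. With $\varrho=1+\|x\|$, it satisfies

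$$\chi(x)\varrho^2\le\kappa\|\nabla G(x)\|,\qquad\chi(x)\varrho=O(\kappa). \tag{3.7}$$

In particular, $\chi\le1$ for small $\kappa$. Let $B_l^+$ be a bounded linear left inverse of $B_l$, and set

$$R_ly=y-\chi(B_l^+y)^{\nu_l}(y-P_ly),$$

where $\nu_l=2$ for $l\in\Lambda$ and $\nu_l=3$ otherwise. These mappings are continuous and directed, with fixed point sets $F_l$. Demiclosedness holds because $\chi\circ B_l^+$ is bounded away from zero on bounded sets.

Consider a period starting at $x$. By (3.7) and induction over the $2N$ half-steps, each half-step has length $O(\varepsilon\chi(x)^2\varrho)$. At each intermediate point $y$ we thus have $\chi(y)=\chi(x)(1+O(\chi(x)\varrho))$. Consequently,

$$S_\varepsilon x=x-\varepsilon\chi(x)^2\big(\nabla G(x)+O(\chi(x)\varrho^2)\big),$$

with constants independent of $x$, $\varepsilon$ and $\kappa$. For small $\kappa$, (3.7) and the Lipschitz continuity of $\nabla G$ give

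$$G(S_\varepsilon x)\le G(x)-\tfrac{\varepsilon}{2}\chi(x)^2\|\nabla G(x)\|^2.$$

Since $G\ge0$, the positive continuous function $\chi\|\nabla G\|$ tends to zero along every orbit of $S_\varepsilon$. Such an orbit must tend to infinity. The half-steps have bounded length, so $\|x_n\|\to\infty$. $\square$

Combining these results gives the exact criteria.

**Theorem 6.**

(a) *Let $\dim H_1=d<\infty$, and suppose that no constraint set contains a line. Then Algorithm 1 has a cycle for every realization if and only if every $d$ constraint sets meet.*

(b) *Let $\dim H_1=d<\infty$, and let all $C_i$ and $Q_j$ be bounded. Then the following are equivalent:*

- *every realization has a cycle with step sizes $(\varepsilon\alpha,\varepsilon\gamma)$ for all sufficiently small $\varepsilon$;*
- *every subfamily of at most $d$ constraint sets, with at most $\operatorname{rank}A$ of them taken from $A^{-1}(Q_1),\dots,A^{-1}(Q_r)$, has a common point.*

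(c) *Let $p+r\le\dim H_1\le\infty$, let $A$ have closed range and rank at least $r$, and let all $C_i$ and $Q_j$ be bounded. Then Algorithm 1 has a cycle for every realization if and only if $\Omega\ne\emptyset$.*

*In each case, if the intersection condition fails, there is a realization by directed mappings for which every orbit tends to infinity, for every $\varepsilon\in(0,1]$.*

*Proof.* (a) Sufficiency is Theorem 2. For necessity, note that $A$ is injective, because $A^{-1}(Q_1)$ contains no line. By Remark 1, every set of at most $d$ indices is independent. Apply Theorem 4 or Theorem 5, according to the gap.

(b) By Remark 1, the subfamilies described are exactly the independent ones. Since $C_1$ is bounded, Theorem 3 gives sufficiency. For necessity, observe that $\prod_{l\in\Lambda}F_l$ is weakly compact and that the subspace $\{(B_lx)_{l\in\Lambda}:x\in H_1\}$ is closed. If they are disjoint, then $\operatorname{gap}(\Lambda)>0$, and Theorem 4 applies.

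(c) A point of $\Omega$ gives a constant orbit. If $\Omega=\emptyset$, the full index set is independent and has positive gap, by the argument in (b). Theorem 4 applies again. $\square$

**Remark 2.** Three examples show that Theorem 2 is sharp.

(i) *The number $d$ cannot be lowered, even for projections.* Let $d\ge2$, $A=I$, $p=d-1$ and $r=1$. Let $n_1,\dots,n_d$ be the vertices of a simplex in $\mathbb R^{d-1}$ with centroid $0$, and put

$$E_l=\{(y,\tau):\langle n_l,y\rangle+\exp(-\tau)\le0\}.$$

Every $d-1$ of these sets meet, but all $d$ do not. A projection that moves a point strictly increases $\tau$, so there is no cycle.

(ii) *The upper bounds in (1.2) cannot both be attained.* Take $A=I$ on $\mathbb R^2$, $p=r=2$, $\alpha=1-\beta$, $\gamma=1-\mu$ and $U_2=I$. Let the other three mappings be $I+\frac2{1-k}(P-I)$, where $k$ is $\beta$ or $\mu$ and $P$ runs through the projections onto the side lines of a triangle. Then $S_1$ is the product of the three reflections. It is a glide reflection without fixed points.

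(iii) *Continuity cannot be dropped,* in contrast with Theorem 1. Take $A=I$ on $\mathbb R$, $p=r=1$ and $T\equiv1$. Let $U$ vanish except at $u^*=\gamma/(\alpha+\gamma-\alpha\gamma)$, where $Uu^*=u^*/2$. Both mappings are directed and satisfy the demiclosedness condition. A cycle would require $u=(1-\gamma)((1-\alpha)u+\alpha Uu)+\gamma$, which has no solution.

**Remark 3.** In Theorems 3 and 6(b), the bound on $\varepsilon$ must depend on the realization. Let $A:\mathbb R^3\to\mathbb R$ be the first coordinate, $p=1$, $r=2$, $Q_1=\{0\}$ and $Q_2=\{1\}$. Let $C_1$ be the segment from $0$ to $(1,1,0)$. These sets satisfy the condition of Theorem 6(b).

Given any $\alpha,\gamma$ satisfying (1.2), let $T_1,T_2$ be the projections. Define $U_1$ by (3.3) with

$$g=\sum_{\pm}a_\pm(y)\Big(\pm w+\frac{\kappa v}{1+|\langle v,y\rangle|}\Big),\qquad a_\pm(y)=\min\{1,(\pm\langle w,y\rangle-\gamma/20)_+\},$$

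where $w=(-1,1,0)$ and $v=(0,0,-1)$. At most one of $a_\pm(y)$ is nonzero, so Step 2 above shows that this is a realization for small $\kappa$.

Of any two consecutive $T$-steps, one has length at least $\gamma/4$, while the $U$-steps have length $O(\kappa)$. Hence one of any three consecutive points $u_n$ satisfies $|\langle w,u_n\rangle|\ge\gamma/10$. Over three iterations, the third coordinate $\tau$ therefore increases by at least $(c\kappa^2-C\kappa^3)/(1+|\tau|)$. For small $\kappa$ there is no cycle at the given step sizes.

**Remark 4.** For general demicontractive mappings, Theorems 2 and 3 produce a cycle and make no assertion about the other orbits. For constraint sets that contain lines, we have not obtained a general necessary and sufficient condition at prescribed step sizes. Remark 3 shows that it must differ from the condition for small steps.
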